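# A short consistency proof for Bardet's estimator of the largest linear homoscedastic region

Claude

*Autonomous unpublished manuscript*

## Abstract

Bardet estimates the index at which a Gaussian linear model stops being valid by minimizing a weighted residual variance. We give a short proof of his consistency theorem, with the same rate and a wider range of tuning parameters. It uses one identity, which turns the comparison of two values of the criterion into a Chow test, and one chi-square tail bound. The theorem as printed in the 2023 preprint lacks an identifiability hypothesis, and we give a counterexample. We prove it under a separation condition that is necessary as well as sufficient, and we derive this condition from the original assumptions for the usual designs.

*Keywords:* Change detection; Gaussian linear model; Chow test; Identifiability

## 1 Introduction

Suppose that $Y_1,\dots,Y_N$ follow a linear homoscedastic model with $p$ regressors up to an unknown index $n\approx\tau N$, and that no model is available afterwards. This happens, for instance, when a fractal dimension is read from the straight part of a log-log plot. How accurately can $n$ be recovered?

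Classical procedures, such as those of Chow [7] or of Bai and Perron [1], are designed for a change from one linear model to another. Boente *et al.* [6] allow a nonparametric regression function on one side of a threshold, and prove the consistency of a penalized estimator for a random scalar covariate. Bardet [2, 3] multiplies the residual variance of the first $t$ observations by $1+N^\alpha(t-p)^{-\beta}$ and minimizes over $t$. His main result [2, Theorem 3.1] states that $\tau$ is then estimated to within $N^{-\gamma}$ for every $0<\gamma<1-2(\beta-\alpha)$.

The proof in [2] is the only one we know. It applies a Chernoff bound to a difference of chi-square variables whose weights depend on $t$. The resulting exponent is expanded separately on three ranges of $t<n$, and a fourth computation handles $t>n$.

We keep its starting point, which is the comparison of $t$ with $n$, the chi-square laws and a union bound. The simplification is to remove the weights before estimating any probability. Comparing two values of the criterion amounts to comparing Chow's predictive $F$ statistic [7] with an explicit threshold. This is a weighted form of the classical fact that the adjusted $R^2$ increases exactly when an $F$ statistic exceeds 1 (Edwards [8]). On a single event, each side of $n$ then takes a few lines. The three ranges disappear, and so does the restriction $\beta-\alpha<\alpha/(2\beta)$ that one of them required.

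The statement itself needs a correction. The argument in [2] relies on Lemma 1 of that paper, which is not proved there. That lemma and the theorem both fail for some designs (Proposition 4.1), so the printed statement cannot be proved as it stands. We prove its conclusion under a condition weaker than the conclusion of that lemma, and we show that this condition is necessary. Our proof therefore covers *every model for which the assertion of the theorem is true*. These comments, and all numbered references to Bardet's results, concern the preprint [2]. Of the journal version [3] we have seen only the abstract.

Section 2 lists the assumptions and Section 3 states the results. Section 4 contains examples and the counterexample. The proofs, which use no result of [2], are in Section 5.

## 2 Assumptions

Fix $p\ge1$ and known vectors $z_i\in\mathbb R^p$. Let $Z(t)$ be the matrix with rows $z_1',\dots,z_t'$, assumed to have rank $p$ for $t\ge p$. Put
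$$G_t=Z(t)'Z(t),\qquad H(t)=Z(t)G_t^{-1}Z(t)',\qquad Y(t)=(Y_1,\dots,Y_t)'.$$
The errors $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. This is the sense in which the Gaussian hypothesis is used in [2], through Cochran's theorem. Together, the next three assumptions are those of [2].

**Assumption A:** *for some $\theta\in\mathbb R^p$ and $n<N$,*
$$Y_i=z_i'\theta+\varepsilon_i+\delta_i\qquad(1\le i\le N),$$
*where $\delta=(\delta_i)$ is independent of $(\varepsilon_i)$ and $\delta_i=0$ for $i\le n$.*

**Assumption B:** *$n=\lceil\tau N\rceil$ for a fixed $\tau\in(0,1)$.*

**Assumption C:** *there are a constant $C>0$ and a finite random variable $k_0$, neither depending on $N$, such that almost surely, for all $k\ge k_0$,*
$$\sum_{i=n+1}^{n+k}\delta_i^2\ge Ck\qquad\text{and}\qquad\max_{n<i\le n+k}\delta_i^2\le\frac{Ck}{2p}.$$

We will not need the second inequality. The first says that the perturbation is large, but the criterion only sees the part of it that the regressors cannot fit. With $D(t)=(\delta_1,\dots,\delta_t)'$, this part is measured by
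$$\lambda_t=\sigma^{-2}\|D(t)-H(t)D(t)\|^2,\qquad \Lambda_N(h)=\min_{n+h\le t\le N}\frac{\lambda_t}{t-n}.$$
Note that $\lambda_t=0$ for $t\le n$, and that $\Lambda_N(h)$ is nondecreasing in $h>0$. Our separation condition is the following.

**Assumption S:** *for every $\eta\in(0,1)$,*
$$q_N(\eta):=\mathbb P\big(\Lambda_N(N^\eta)<N^{-\eta}\big)\longrightarrow0.$$

This is weaker than the bound $\sigma^2\lambda_t\ge C(t-n)/2$ claimed in [2, Lemma 1]. By Lemma 3 below, it follows from Assumption C when the design satisfies the next condition.

**Assumption G:** *the largest eigenvalue $M_N$ of $G_n^{-1}G_N$ satisfies $M_N=N^{o(1)}$.*

## 3 Detecting the change with Chow's statistic

### 3.1 Definition of the criterion

Throughout, the parameters satisfy
$$\beta\ge1,\qquad \kappa:=\beta-\alpha\in(0,\tfrac12),\qquad 0<\gamma<1-2\kappa.\tag{3.1}$$
The range considered in [2] is the part of (3.1) where
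$$1<\alpha<\beta<\alpha+\frac{\alpha}{2\beta}.\tag{3.2}$$
Let $R_t=\sigma^{-2}\|Y(t)-H(t)Y(t)\|^2$, so that $R_p=0$. Bardet's criterion is
$$\widehat{Cr}(t)=(1+u_t)\,\frac{\sigma^2R_t}{t-p},\qquad u_t=\frac{N^\alpha}{(t-p)^\beta}\qquad(p<t\le N).$$
Let $\hat n$ be a minimizer and $\hat\tau=\hat n/N$. Define
$$V(s,t)=\frac{R_t-R_s}{t-s}\quad(p\le s<t),\qquad F(s,t)=\frac{V(s,t)}{V(p,s)}\quad(p<s<t).$$
Thus $F(s,t)$ is Chow's statistic for testing whether observations $s+1,\dots,t$ follow the same model as the first $s$.

**Lemma 1.** *If $p<s<t\le N$ and $u_t\le1$, then almost surely*
$$\begin{aligned}\widehat{Cr}(s)\le\widehat{Cr}(t)&\ \Longrightarrow\ F(s,t)\ge1+u_s/2,\\ \widehat{Cr}(t)\le\widehat{Cr}(s)&\ \Longrightarrow\ F(s,t)\le1+\beta u_s.\end{aligned}$$

The only tail estimate we need is a standard Chernoff bound; see [4, 9] for related inequalities. We state it on the logarithmic scale, so that small degrees of freedom need no separate treatment. Here $\chi_k^2(\lambda)$ denotes the noncentral chi-square law with $k$ degrees of freedom and mean $k+\lambda$.

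**Lemma 2.** *If $X\sim\chi^2_k(\lambda)$, $0<\rho<1/2$ and $K\ge1$, then*
$$\mathbb P\Big(\Big|\log\frac X{k+\lambda}\Big|>Kk^{-\rho}\Big)\le2\exp\big(-Kk^{1-2\rho}/6\big).$$

The last lemma replaces [2, Lemma 1].

**Lemma 3.** *Under Assumptions A and B, $\sigma^2\lambda_t\ge\|D(t)\|^2/M_N$ for $n<t\le N$. In particular, Assumptions C and G imply Assumption S.*

### 3.2 Consistency of the estimator

**Theorem 3.1.** *Under Assumptions A and B and (3.1), $\mathbb P(\hat\tau\le\tau-N^{-\gamma})\to0$. If Assumption S also holds, and in particular if Assumptions C and G hold, then*
$$\mathbb P\big(|\hat\tau-\tau|\ge N^{-\gamma}\big)\xrightarrow[N\to\infty]{}0.\tag{3.3}$$

The same proof gives the counterpart of the exponential bound in [2, Corollary 1].

**Corollary 1.** *Under Assumptions A and B and (3.1), let $\tilde n$ minimize $\widehat{Cr}$ over $N^a\le t\le N$, where $0<a<1$. There is $c>0$ such that, for large $N$,*
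$$\mathbb P\big(|\tilde n-n|\ge N^{1-\gamma}\big)\le e^{-N^c}+q_N(\kappa/2).$$
*Under Assumptions C and G with $k_0$ bounded, the last term is zero for large $N$.*

The next result shows that no generality is lost by assuming S. It plays no part in the proof of Theorem 3.1.

**Theorem 3.2.** *Suppose that Assumptions A and B hold.*

1. *If (3.3) holds for one triple $(\alpha,\beta,\gamma)$ satisfying (3.1), then*
$$\lim_{c\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big(N^\kappa\Lambda_N(2N^{1-\gamma})<c\big)=0.$$
2. *The convergence (3.3) holds for all triples satisfying (3.1) and (3.2), as asserted in [2, Theorem 3.1], if and only if Assumption S holds.*

**Remark 1.** For a single triple, the proof of Theorem 3.1 only requires that $N^\kappa\Lambda_N(N^{1-\gamma}/2)\to\infty$ in probability; see (5.4). By part 1 above, the order $N^{-\kappa}$ in this requirement cannot be lowered.

## 4 Applications and a counterexample

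### 4.1 Case of the usual designs

If $G_t/t$ has a positive definite limit, then $M_N\to1/\tau$. This applies to almost every realization of i.i.d. regressors with a finite, nonsingular second moment matrix.

For a polynomial trend $z_i=(1,i,\dots,i^{p-1})'$, let $A_N=\operatorname{diag}(N^{-j-1/2})_{0\le j<p}$. For $x>0$, the matrix $A_NG_{\lceil xN\rceil}A_N$ converges to the positive definite matrix $(\int_0^xv^{j+l}\,dv)_{j,l}$. Taking $x=\tau$ and $x=1$ shows that $M_N$ is bounded.

In both cases, Assumptions A, B and C alone give (3.3). These cases include the designs simulated in [2, Section 4.1].

### 4.2 Case of a design that hides the break

Take $p=1$, $\sigma=1$, $\tau=1/2$, and $\delta_i=1$ for $i>n$. Assumption C holds with $C=1$ and $k_0=2$. Let $N_j=2^{2^j}$ for $j\ge0$, and set
$$z_i=\begin{cases}1&\text{if } i=1,\text{ or if } N_j/2<i\le N_j\text{ for some } j,\\0&\text{otherwise.}\end{cases}$$
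This design is bounded, does not depend on $N$, and satisfies $G_t\to\infty$.

**Proposition 4.1.** *This model satisfies Assumptions A, B and C. However, for all $\alpha,\beta$ as in (3.1), $\hat\tau\to1$ in probability along the sequence $N=N_j$.*

The reason is that, for these sample sizes, the perturbation is almost indistinguishable from replacing $\theta$ by $\theta+1$ on the whole sample.

## 5 Proofs

*Proof of Lemma 1.* Put $x=(s-p)/(t-p)\in(0,1)$. Then $u_t=x^\beta u_s$ and $V(p,t)=xV(p,s)+(1-x)V(s,t)$. Hence
$$\frac{\widehat{Cr}(t)-\widehat{Cr}(s)}{\sigma^2(1-x)V(p,s)}=(1+u_t)\big(F(s,t)-1\big)-u_s\,\frac{1-x^\beta}{1-x},$$
where $V(p,s)>0$ almost surely. Both implications follow, because $1\le1+u_t\le2$ and $1\le(1-x^\beta)/(1-x)\le\beta$. $\square$

*Proof of Lemma 2.* Let $W=X/(k+\lambda)$, $v<1$ and $w=vk/(k+\lambda)$. The chi-square moment generating function and the inequality $e^{-x}\ge1-x$ give
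$$\mathbb E\,e^{kvW/2}=\Big[(1-w)\exp\Big(-\frac{\lambda w}{k(1-w)}\Big)\Big]^{-k/2}\le(1-v)^{-k/2}.$$
Take $v=1-e^{-y}$, which has the sign of $y$. By Markov's inequality, $\mathbb P(\log W\ge y)$ for $y>0$, and $\mathbb P(\log W\le y)$ for $y<0$, are at most $\exp(-k(e^y-1-y)/2)$. Moreover $e^y-1-y\ge\min(|y|,y^2)/3$, by Taylor's formula for $|y|\le1$ and then by convexity for $|y|>1$. For $y=\pm Kk^{-\rho}$, this minimum is at least $Kk^{-2\rho}$. $\square$

*Proof of Lemma 3.* Write $v=H(t)D(t)=Z(t)b$. The first $n$ coordinates of $v$ have squared norm
$$b'G_nb\ge b'G_Nb/M_N\ge\|v\|^2/M_N.$$
Since $D(t)$ vanishes on these coordinates, the Cauchy–Schwarz inequality gives
$$\|v\|^2=D(t)'v\le\|D(t)\|\,(1-1/M_N)^{1/2}\,\|v\|.$$
Therefore $\sigma^2\lambda_t=\|D(t)\|^2-\|v\|^2\ge\|D(t)\|^2/M_N$. Under Assumption C, it follows that $\Lambda_N(N^\eta)\ge C/(\sigma^2M_N)$ whenever $k_0\le N^\eta$. Assumption G then gives $q_N(\eta)\le\mathbb P(k_0>N^\eta)$ for large $N$, and this tends to 0. $\square$

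*Proof of Theorem 3.1.* Put $h=N^{1-\gamma}/2$ and choose $\rho$ with $\kappa/(1-\gamma)<\rho<1/2$. Then
$$h^{-\rho}=o(N^{-\kappa}),\qquad u_n=O(N^{-\kappa}).\tag{5.1}$$
Take $N$ so large that $u_n\le1$ and $1\le h\le n-p$. Since $|n-\tau N|\le1$, it suffices to bound $\mathbb P(\hat n\le n-h)$ and $\mathbb P(\hat n\ge n+h)$.

Let $E_t\subset\mathbb R^N$ be the space of vectors supported on $\{1,\dots,t\}$ and orthogonal to the columns of $Z(N)$. These spaces increase with $t$, and $\dim E_t=t-p$. The projections of $Y(N)/\sigma$ and $D(N)/\sigma$ on $E_t$ have squared norms $R_t$ and $\lambda_t$. Projecting on $E_t\cap E_s^\perp$ shows that, given $\delta$,
$$R_t-R_s\sim\chi^2_{t-s}(\lambda_t-\lambda_s)\qquad(p\le s<t\le N).$$
In particular, $V(s,t)$ has conditional mean $\mu(s,t)=1+(\lambda_t-\lambda_s)/(t-s)$.

Fix $K\ge1$, and let $\Omega_K(n)$ be the event that
$$\Big|\log\frac{V(s,t)}{\mu(s,t)}\Big|\le K(t-s)^{-\rho}\quad\text{whenever } s=p\text{ or } n\in\{s,t\}.\tag{5.2}$$
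Each value of $t-s$ occurs for at most three of these pairs. By Lemma 2 and dominated convergence,
$$\mathbb P\big(\Omega_K(n)^c\mid\delta\big)\le\pi(K):=6\sum_{k\ge1}e^{-Kk^{1-2\rho}/6}\xrightarrow[K\to\infty]{}0.$$

**1.** Suppose that $\Omega_K(n)$ holds and $\hat n=s\le n-h$. Put $k=n-s$ and $m=\min(s-p,k)$. Since $k/m\le N/(s-p)$ and $\beta\ge\rho$,
$$u_s=N^{-\kappa}\Big(\frac N{s-p}\Big)^\beta\ge N^{-\kappa}\Big(\frac km\Big)^\rho.\tag{5.3}$$
On the other hand, $\mu(p,s)=\mu(s,n)=1$. So Lemma 1, (5.2) and the convexity of the exponential give
$$u_s/2\le F(s,n)-1\le e^{2Km^{-\rho}}-1\le e^{2K}m^{-\rho}.$$
The factor $m^{-\rho}$ cancels between these two bounds, leaving $N^{-\kappa}\le2e^{2K}k^{-\rho}\le2e^{2K}h^{-\rho}$. This contradicts (5.1) for large $N$. Hence $\mathbb P(\hat n\le n-h)\le\pi(K)$ for large $N$.

**2.** Suppose that $\Omega_K(n)$ holds and $\hat n=t\ge n+h$. Both $t-n$ and $n-p$ are at least $h$, and $\mu(p,n)=1$. So (5.2) and Lemma 1 give
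$$\log\big(1+\Lambda_N(h)\big)\le\log\mu(n,t)\le\log F(n,t)+2Kh^{-\rho}\le\beta u_n+2Kh^{-\rho}.$$
By (5.1), this forces $\Lambda_N(h)\le cN^{-\kappa}$ for a constant $c$. For large $N$ we also have $h\ge N^{\kappa/2}$, and therefore
$$\mathbb P(\hat n\ge n+h)\le\pi(K)+\mathbb P\big(\Lambda_N(h)\le cN^{-\kappa}\big)\le\pi(K)+q_N(\kappa/2).\tag{5.4}$$

Letting $N\to\infty$ and then $K\to\infty$ proves both assertions. $\square$

*Proof of Corollary 1.* For large $N$, the index $n$ lies in the range of minimization, so steps 1 and 2 apply to $\tilde n$. They now use (5.2) only for pairs with $t-s\ge\ell:=\min(N^a-p,h)$. Take $K=1$. By Lemma 2, the probability that (5.2) fails for one of these pairs is at most $6N\exp(-\ell^{1-2\rho}/6)$. This is at most $e^{-N^c}$ for some $c>0$ and all large $N$. The last assertion follows from the bound $q_N(\eta)\le\mathbb P(k_0>N^\eta)$ in the proof of Lemma 3. $\square$

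*Proof of Theorem 3.2.* We first repeat step 1 with $n$ replaced by any $T\in\{n,\dots,N\}$ that is a function of $\delta$. Choose $\rho$ as before, and define $\Omega_K(T)$ by (5.2) with the condition "$s=p$ or $T\in\{s,t\}$". Conditioning on $\delta$ again gives $\mathbb P(\Omega_K(T)^c)\le\pi(K)$.

Suppose that $\Omega_K(T)$ holds and $\hat n=s<T$. Put $k=T-s$ and $m=\min(s-p,k)$. We have $u_T\le u_n\le1$, $\mu(p,s)\ge1$ and $\mu(s,T)\le1+\lambda_T/k$. Hence
$$u_s/2\le F(s,T)-1\le(1+\lambda_T/k)e^{2Km^{-\rho}}-1\le e^{2K}\big(m^{-\rho}+\lambda_T/k\big).$$
Inequality (5.3) is unchanged and $m\le k$, so
$$N^{-\kappa}\le2e^{2K}\big(k^{-\rho}+\lambda_T/k\big),\qquad k=T-\hat n.\tag{5.5}$$

**1.** Let $T$ be the first index attaining the minimum $\Lambda:=\Lambda_N(2N^{1-\gamma})$. By (3.3), $\hat n\le n+N^{1-\gamma}$ with probability tending to 1. In that case $k\ge(T-n)/2\ge N^{1-\gamma}$, so $k^{-\rho}=o(N^{-\kappa})$ and $\lambda_T/k\le2\Lambda$. On $\Omega_K(T)$, inequality (5.5) then gives $N^\kappa\Lambda\ge e^{-2K}/8$ for large $N$. Thus
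$$\limsup_{N\to\infty}\mathbb P\big(N^\kappa\Lambda<e^{-2K}/8\big)\le\pi(K),$$
and we let $K\to\infty$.

**2.** Sufficiency is Theorem 3.1. For necessity, fix $\eta\in(0,1)$ and take $\alpha=2$, $\beta=2+\eta/4$ and $\gamma=1-3\eta/4$. This triple satisfies (3.1) and (3.2), with $\kappa=\eta/4$. For large $N$ we have $\Lambda_N(N^\eta)\ge\Lambda_N(2N^{1-\gamma})$. Part 1 therefore gives
$$q_N(\eta)\le\mathbb P\big(N^\kappa\Lambda_N(2N^{1-\gamma})<N^{-3\eta/4}\big)\longrightarrow0.\qquad\square$$

*Proof of Proposition 4.1.* Assumptions A, B and C hold by construction, and the rank condition holds because $z_1=1$. Let $N=N_j$ with $j\ge1$. The entries of $Z(N)-D(N)$ are 0 or 1, and they vanish beyond the index $N_{j-1}=\sqrt N$. Hence
$$\lambda_N\le\|D(N)-Z(N)\|^2\le\sqrt N,$$
whereas [2, Lemma 1] would give $\lambda_N\ge N/4$ for large $j$.

Inequality (5.5) was derived from Assumptions A and B only. Apply it with $T=N$, and fix $x>0$. On $\Omega_K(N)\cap\{N-\hat n\ge xN\}$ it gives
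$$N^{-\kappa}\le2e^{2K}\big((xN)^{-\rho}+x^{-1}N^{-1/2}\big).$$
This is impossible for large $N$, because $\kappa<\rho<1/2$. So $\limsup_j\mathbb P(\hat\tau\le1-x)\le\pi(K)$ for every $K\ge1$, and the claim follows. $\square$
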